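\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Convergence of gradient descent ascent in Wasserstein space\\
via a sandwich inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Worst-case distributions for a decision model can be generated by solving a minimax problem over the model and a transport map. Cheng, Xie, Zhu and Zhu proved that, under a Polyak-{\L}ojasiewicz (PL) condition in the map, Gradient Descent Ascent (GDA) reaches an $\varepsilon$-stationary point of this problem in $O(\kappa^2 l/\varepsilon^2)$ iterations, where $l$ is the smoothness constant and $\kappa$ the condition number. Their proof, like its Euclidean predecessors, tracks the inner maximizer by means of quadratic growth, an error bound, Lipschitz stability and Danskin's theorem. We give a short, self-contained proof that needs none of these four tools. The PL inequality places the value function between two explicit functions that touch, and this gives both estimates that the analysis requires in a few lines. One descent inequality then yields all conclusions of the theorem, with the original constants and for a wider range of step sizes. The same computation proves the companion max-min theorem without its open-set hypothesis.
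\end{abstract}

\section{Introduction}

To stress-test a decision model, one looks for data distributions that are close to the observed one and on which the model performs badly. Wasserstein distributionally robust optimization (DRO) expresses this search as a minimax problem. Cheng, Xie, Zhu and Zhu \cite{cxzz} solve it by a single-loop GDA scheme acting on transport maps, and their main theorem \cite[Theorem 2.4]{cxzz} gives a convergence rate without convexity or concavity. This paper gives a simpler proof of that theorem.

\paragraph{The minimax problem}
Let $P$ be a probability distribution on $\R^d$ with finite second moment, and let $L^2(P)$ be the Hilbert space of square-integrable maps $T:\R^d\to\R^d$. For a loss $\ell(\theta,v)$ and a penalty parameter $\gamma>0$, the problem is
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^p}\ \max_{T\in L^2(P)} L(\theta,T):=\E_{x\sim P}\,h(\theta,T(x);x),
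\qquad
h(\theta,v;x):=\ell(\theta,v)-\frac{1}{2\gamma}\|v-x\|^2 .
\end{equation}
The worst-case distribution is the pushforward $T_\#P$ under a maximizing map. We call $\phi(\theta):=\sup_T L(\theta,T)$ the value function. Below, $l$ is the smoothness constant of $L$, $\mu$ is its PL constant in $T$, and $\kappa=l/\mu$.

\paragraph{The error-bound approach}
GDA moves $\theta$ along $-\partial_\theta L$ as a substitute for $-\partial\phi$. Its analysis therefore needs two facts: $\phi$ is differentiable with a quadratic upper bound, and $\|\partial\phi-\partial_\theta L\|$ is at most of order $\kappa\|\partial_TL\|$. In \cite{cxzz}, following \cite{yang22}, these are reached by studying the inner maximizer $T^*(\theta)$:
\begin{enumerate}
\item The PL condition implies quadratic growth and an error bound. This is imported from \cite[Theorem 2]{karimi}, where it is proved by estimating the length of a gradient-flow trajectory.
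\item The error bound makes $T^*(\theta)(x)$ Lipschitz in $x$, hence square integrable, and Lipschitz in $\theta$.
\item Danskin's theorem, applied under the expectation, identifies $\partial\phi$.
\item Steps 1--3 show that $\partial\phi$ is Lipschitz and close to $\partial_\theta L$.
\end{enumerate}
A Lyapunov argument then treats the two coordinate updates separately and controls their cross term. A last step converts stationarity of $\phi$ into stationarity of $L$.

\paragraph{Goal and contribution}
We never estimate a distance to a maximizer. Instead we read the PL condition as the sandwich inequality
\[
L(\theta,T)\ \le\ \phi(\theta)\ \le\ L(\theta,T)+\frac1{2\mu}\|\partial_TL(\theta,T)\|^2 ,
\]
and we \emph{freeze $T$ and move $\theta$}. This has the following consequences.

\vspace{5pt}
a) Both facts follow from one displayed inequality each (Lemma \ref{lem:value}). If the frozen map is a maximizer at $\theta$, the two sides agree at $\theta+u$ up to $O(\|u\|^2)$, which gives the first fact. For an arbitrary frozen map, the gap $\phi-L(\cdot,T)$ is nonnegative, so its gradient is small wherever its value is small. This gives the second.

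\vspace{5pt}
b) A single expansion of $4\phi-L$ along the GDA step controls all three gradients in the theorem at once (Theorem \ref{thm:main}). There is no cross term and no conversion step. With the step sizes of \cite{cxzz} we recover their iteration bound exactly, and a larger step reduces its constant from $320$ to $112$.

\vspace{5pt}
Beyond elementary algebra, the proof uses only Taylor's inequality for a function with Lipschitz gradient and the completeness of $L^2(P)$. No result from the papers cited here is invoked in it. Section \ref{sec:theta-fast}, which is not needed for the main theorem, applies the same computation to the max-min problem.

\subsection{Related works}

\paragraph{Minimax optimization}
The $O(\kappa^2 l/\varepsilon^2)$ rate of two-scale GDA was proved for nonconvex-strongly-concave (NC-SC) problems in \cite{lin}. For nonconvex-PL (NC-PL) problems, \cite{nouiehed} derived the smoothness of the value function from the stability of the set of maximizers. Single-loop methods were then analyzed with alternating updates \cite{yang20,yang22}, with simultaneous updates \cite{fiez}, and in continuous time \cite{doan}. Lyapunov functions of the form $\phi+\alpha(\phi-L)$ come from these works, and ours is a multiple of the one with $\alpha=1/3$. The proofs closest to ours are those of \cite{yang22,doan,cxzz}. The first two assume that a maximizer exists, and import both the growth property of \cite{karimi} and the Danskin-type lemma of \cite{nouiehed}. Recently, Ha \cite{ha} showed that the order $\kappa^2$ cannot be improved for Euclidean NC-PL problems, either in the rate of GDA or in its step-size ratio.

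\paragraph{Bounds on value functions}
The devices behind Lemma \ref{lem:value} have precedents. Under strong concavity, one approximate maximizer gives a two-sided quadratic model of the value function; this is the inexact oracle of \cite{dgn}, see also \cite[Lemma 19]{fomin}. Rankawat et al.\ \cite{rankawat} use the upper side of the sandwich as a computable Lyapunov surrogate to design a new algorithm for two-sided PL problems, while citing \cite{nouiehed} for the smoothness of the exact Lyapunov function. Proving an envelope theorem by squeezing between two differentiable functions is a known technique \cite{clausen}. Bounding the squared gradient of a nonnegative function by its value is classical \cite{glaeser}, and our proof that a maximizer exists is Polyak's \cite{polyak}. Our contribution is the observation that these devices, applied to the PL inequality, replace the whole error-bound approach.

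\paragraph{Distributionally robust optimization}
The penalized Wasserstein problem was solved with a pointwise inner loop in \cite{sinha}. Its transport-map form, valid when $P$ has a density, appears in \cite{xu}. The scheme, the assumptions and the convergence statements studied below are those of \cite{cxzz}.

\section{Min-max problem with $T$ fast}\label{sec:T-fast}

This section states the main theorem and the two lemmas on which it rests. Their proofs are collected in Appendix \ref{app:T-fast}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on vectors, and for those of $L^2(P)$ on maps.

\subsection{The GDA update}

The partial gradients of $L$ are
\[
\partial_\theta L(\theta,T)=\E_{x\sim P}\,\partial_\theta h(\theta,T(x);x),
\qquad
\partial_TL(\theta,T)(x)=\partial_vh(\theta,T(x);x).
\]
From any $(\theta_0,T_0)\in\R^p\times L^2(P)$, GDA with step sizes $\tau,\eta>0$ computes
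\begin{equation}\label{eq:gda}
\theta_{k+1}=\theta_k-\tau\,\partial_\theta L(\theta_k,T_k),
\qquad
T_{k+1}=T_k+\eta\,\partial_TL(\theta_k,T_k).
\end{equation}

\subsection{Assumptions and the sandwich inequality}

We work under Assumptions 1 and 2 of \cite{cxzz}.

\begin{assumption}[Smooth loss]\label{as:smooth}
The loss $\ell$ is differentiable on $\R^p\times\R^d$, and its gradient is $l_0$-Lipschitz.
\end{assumption}

\begin{assumption}[Pointwise PL condition]\label{as:PL}
There is $\mu>0$ such that, for every $\theta$ and $P$-almost every $x$, the function $h(\theta,\cdot\,;x)$ has a unique maximizer, and its maximum $h^*(\theta;x)$ satisfies
\begin{equation}\label{eq:PL}
h^*(\theta;x)-h(\theta,v;x)\le\frac1{2\mu}\|\partial_vh(\theta,v;x)\|^2,\qquad\forall v\in\R^d .
\end{equation}
\end{assumption}

Put $l:=l_0+1/\gamma$ and $\kappa:=l/\mu$. The first lemma is routine. It checks for $L$ the properties that are standing hypotheses in the Euclidean literature.

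\begin{lemma}\label{lem:basic}
Under Assumptions \ref{as:smooth},\ref{as:PL}, the following hold for all $\theta,u\in\R^p$ and $T,W\in L^2(P)$.

i) $L$ is differentiable, with
\begin{gather}
\big|L(\theta+u,T+W)-L(\theta,T)-\langle\partial_\theta L(\theta,T),u\rangle-\langle\partial_TL(\theta,T),W\rangle\big|
\le\frac l2\big(\|u\|^2+\|W\|^2\big),\label{eq:taylor}\\
\|\partial_TL(\theta+u,T)-\partial_TL(\theta,T)\|\le l\|u\|.\label{eq:lip}
\end{gather}

ii) The sandwich inequality holds:
\begin{equation}\label{eq:sandwich}
0\le\phi(\theta)-L(\theta,T)\le\frac1{2\mu}\|\partial_TL(\theta,T)\|^2 .
\end{equation}

iii) $\kappa\ge1$, and the supremum defining $\phi(\theta)$ is attained.
\end{lemma}

The second lemma takes the place of the error-bound approach.

\begin{lemma}\label{lem:value}
Under Assumptions \ref{as:smooth},\ref{as:PL}, $\phi$ is differentiable, and for all $\theta,u\in\R^p$ and $T\in L^2(P)$,
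\begin{gather}
\phi(\theta+u)\le\phi(\theta)+\langle\partial\phi(\theta),u\rangle+\kappa l\|u\|^2,\label{eq:upper}\\
\|\partial\phi(\theta)-\partial_\theta L(\theta,T)\|^2\le3\kappa^2\|\partial_TL(\theta,T)\|^2.\label{eq:bias}
\end{gather}
\end{lemma}

\subsection{Convergence rate of GDA}

\begin{theorem}[$T$ fast NC-PL]\label{thm:main}
Let Assumptions \ref{as:smooth},\ref{as:PL} hold, let $\phi\ge\phi^*>-\infty$, and set
\[
\Delta_\phi:=\phi(\theta_0)-\phi^*+\tfrac18\big(\phi(\theta_0)-L(\theta_0,T_0)\big).
\]
Run \eqref{eq:gda} with $0<\eta\le1/l$ and $0<\tau\le\eta/(14\kappa^2)$. Then for every $\varepsilon>0$ there is an index $k\le K:=8\Delta_\phi/(\tau\varepsilon^2)$ at which
\[
\text{i)}\ \ \|\partial\phi(\theta_k)\|\le\varepsilon,
\qquad\quad
\text{ii)}\ \ \|\partial_\theta L(\theta_k,T_k)\|\le\sqrt2\,\varepsilon,\quad
\|\partial_TL(\theta_k,T_k)\|\le\varepsilon/\kappa .
\]
\end{theorem}

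The choice $\eta=1/l$, $\tau=1/(40\kappa^2l)$ gives $K=320\,\kappa^2l\Delta_\phi/\varepsilon^2$. This is \cite[Theorem 2.4]{cxzz}, with the step sizes and the constant obtained in its proof. The choice $\eta=1/l$, $\tau=1/(14\kappa^2l)$ gives $K=112\,\kappa^2l\Delta_\phi/\varepsilon^2$.

\begin{remark}[What the proof uses]\label{rk:general}
Uniqueness of the maximizer serves only to exclude a constant $h(\theta,\cdot\,;x)$ when showing $\kappa\ge1$. The rest depends on $L$ only through \eqref{eq:taylor}--\eqref{eq:sandwich}. Hence Theorem \ref{thm:main} holds for any functional on a product of two Hilbert spaces that satisfies these three inequalities with $0<\mu\le l$.
\end{remark}

\section{Max-min problem with $\theta$ fast}\label{sec:theta-fast}

The other convergence theorem of \cite{cxzz} concerns $\min_T\max_\theta M(T,\theta)$ for a differentiable functional $M$ on $L^2(P)\times\R^p$. Taking $M=-L$ gives the max-min version of \eqref{eq:problem}. Call $M$ \emph{coordinate $l$-smooth} if each of $\partial_TM$ and $\partial_\theta M$ is $l$-Lipschitz in each variable separately. Let $\Psi(T):=\sup_\theta M(T,\theta)$, and consider
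\begin{equation}\label{eq:gda2}
T_{k+1}=T_k-\eta\,\partial_TM(T_k,\theta_k),
\qquad
\theta_{k+1}=\theta_k+\tau\,\partial_\theta M(T_k,\theta_k).
\end{equation}

\begin{theorem}[$\theta$ fast NC-SC]\label{thm:theta}
Let $M$ be coordinate $l$-smooth with $\Psi\ge\Psi^*>-\infty$. Let $\mu>0$ and $\kappa=l/\mu$, and set
\[
\Delta_0:=\Psi(T_0)-\Psi^*+\tfrac18\big(\Psi(T_0)-M(T_0,\theta_0)\big).
\]
Run \eqref{eq:gda2} with $0<\tau\le1/l$ and $0<\eta\le\tau/(14\kappa^2)$, and suppose that $M(T_k,\cdot)$ is $\mu$-strongly concave for every $k$. Then $\Psi$ is differentiable at every $T_k$, and for every $\varepsilon>0$ there is an index $k\le8\Delta_0/(\eta\varepsilon^2)$ at which
\[
\text{i)}\ \ \|\partial\Psi(T_k)\|\le\varepsilon,
\qquad\quad
\text{ii)}\ \ \|\partial_TM(T_k,\theta_k)\|\le\sqrt2\,\varepsilon,\quad
\|\partial_\theta M(T_k,\theta_k)\|\le\varepsilon/\kappa .
\]
\end{theorem}

The proof is in Appendix \ref{app:theta-fast}. The statement contains \cite[Theorem 3.2]{cxzz}, which also requires strong concavity in $\theta$ on an open set of maps around the iterates, for the sake of a Danskin-type argument. Corollaries 3.3 and 3.7 of \cite{cxzz} are applications of that theorem to $-L$ and to its Moreau envelope, and we do not rederive them. Their Assumptions 5 and 8 serve only to supply the open set, so both can be dropped.

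\section{Discussion}

The rate of GDA does not require any information on how the inner maximizer moves. In \cite[Section 6]{cxzz} it is suggested that the pointwise PL condition might be replaced by one in expectation together with regularity of $T^*(\theta)$, and that uniqueness might be relaxed to compactness of the set of maximizers. By Remark \ref{rk:general}, the integrated inequality \eqref{eq:sandwich} suffices, with no regularity or compactness.

The shorter route gives up two things, neither of which is part of the theorem. It does not show that the worst-case map is Lipschitz in $x$, a fact from \cite{cxzz} that is useful when the map is fitted by a neural network. It also gives the factor $3$ in \eqref{eq:bias}, where the error bound gives $1$. The one-step Lyapunov computation more than makes up for this factor.

\appendix

\section{Proofs}

By Taylor's inequality we mean $|f(z+w)-f(z)-\langle\nabla f(z),w\rangle|\le\frac l2\|w\|^2$ for a function $f$ with $l$-Lipschitz gradient. It follows by integrating $\nabla f$ along the segment from $z$ to $z+w$.

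\subsection{Proofs in Section \ref{sec:T-fast}}\label{app:T-fast}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
i) The gradient of $h(\cdot,\cdot\,;x)$ is $l$-Lipschitz. For fixed $\theta$, this gradient grows at most linearly in $(v,x)$ and $h$ at most quadratically, so $L$ and $\partial_\theta L$ are finite and $\partial_TL\in L^2(P)$. Taylor's inequality at $(\theta,T(x))$ with increment $(u,W(x))$, integrated over $x$, is \eqref{eq:taylor}. The bound \eqref{eq:lip} holds at each $x$, hence in $L^2(P)$.

ii) For any $S\in L^2(P)$, \eqref{eq:PL} gives
$h(\theta,S(x);x)-h(\theta,T(x);x)\le\frac1{2\mu}\|\partial_TL(\theta,T)(x)\|^2$
for almost every $x$. Integrate over $x$ and take the supremum over $S$. The lower bound holds by the definition of $\phi$.

iii) Take $(\theta,x)$ as in Assumption \ref{as:PL} and any $v$ other than the maximizer. By \eqref{eq:PL}, $w:=\partial_vh(\theta,v;x)\ne0$. Taylor's inequality and \eqref{eq:PL} give
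$\frac1{2l}\|w\|^2\le h(\theta,v+w/l;x)-h(\theta,v;x)\le\frac1{2\mu}\|w\|^2$, so $\kappa\ge1$.

Now fix any $\theta$, and let $S_0=0$, $S_{j+1}=S_j+\frac1l\partial_TL(\theta,S_j)$ and $r_j=\phi(\theta)-L(\theta,S_j)\ge0$. By \eqref{eq:taylor} and \eqref{eq:sandwich},
\[
r_j-r_{j+1}\ \ge\ \frac1{2l}\|\partial_TL(\theta,S_j)\|^2\ \ge\ \frac{r_j}\kappa .
\]
Therefore $\frac l2\|S_{j+1}-S_j\|^2\le r_j\le(1-1/\kappa)^jr_0$. The steps are summable, so $S_j$ converges in $L^2(P)$. Since $L$ is continuous and $r_j\to0$, the limit is a maximizer.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
Fix $\theta$.

\vspace{2pt}
$\bullet$ Freezing a maximizer:
Let $T^*$ maximize $L(\theta,\cdot)$, so that $L(\theta,T^*)=\phi(\theta)$ and $\partial_TL(\theta,T^*)=0$. By \eqref{eq:sandwich} at $(\theta+u,T^*)$ and \eqref{eq:lip},
\[
0\le\phi(\theta+u)-L(\theta+u,T^*)\le\frac{1}{2\mu}\,l^2\|u\|^2=\frac{\kappa l}2\|u\|^2 .
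\]
Expanding $L(\theta+u,T^*)$ by \eqref{eq:taylor} and using $\kappa\ge1$, we get
$|\phi(\theta+u)-\phi(\theta)-\langle\partial_\theta L(\theta,T^*),u\rangle|\le\kappa l\|u\|^2$ for all $u$.
Thus $\phi$ is differentiable at $\theta$ and \eqref{eq:upper} holds.

\vspace{2pt}
$\bullet$ Freezing an arbitrary $T$:
Let $\delta=\partial\phi(\theta)-\partial_\theta L(\theta,T)$. By \eqref{eq:upper}, \eqref{eq:taylor} and \eqref{eq:sandwich}, for all $u$,
\[
0\le\phi(\theta+u)-L(\theta+u,T)\le\frac1{2\mu}\|\partial_TL(\theta,T)\|^2+\langle\delta,u\rangle+\frac{3\kappa l}2\|u\|^2 .
\]
At $u=-\delta/(3\kappa l)$ the last two terms add up to $-\|\delta\|^2/(6\kappa l)$, and \eqref{eq:bias} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $g_k=\partial\phi(\theta_k)$, $a_k=\partial_\theta L(\theta_k,T_k)$, $b_k=\partial_TL(\theta_k,T_k)$, and
\[
V_k:=4\phi(\theta_k)-L(\theta_k,T_k)\ \ge\ 3\phi^* .
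\]
Apply \eqref{eq:upper} and \eqref{eq:taylor} to the GDA step $(u,W)=(-\tau a_k,\eta b_k)$:
\begin{align*}
\frac{V_k-V_{k+1}}\tau
&\ge4\langle g_k,a_k\rangle-\Big(1+\big(4\kappa+\tfrac12\big)l\tau\Big)\|a_k\|^2+\frac\eta\tau\Big(1-\frac{l\eta}2\Big)\|b_k\|^2\\
&\ge4\langle g_k,a_k\rangle-\tfrac32\|a_k\|^2+7\kappa^2\|b_k\|^2\\
&=2\|g_k\|^2+\tfrac12\|a_k\|^2-2\|g_k-a_k\|^2+7\kappa^2\|b_k\|^2\\
&\ge2\|g_k\|^2+\tfrac12\|a_k\|^2+\kappa^2\|b_k\|^2=:G_k .
\end{align*}
The second line uses $l\eta\le1$, $\eta/\tau\ge14\kappa^2$ and $\kappa\ge1$, and the last uses \eqref{eq:bias}. Summing over $k$,
\[
\sum_{k\ge0}G_k\le\frac{V_0-3\phi^*}\tau\le\frac{8\Delta_\phi}\tau=K\varepsilon^2 .
\]
There are more than $K$ integers in $[0,K]$, so $G_k\le\varepsilon^2$ for one of them. The three terms of $G_k$ give the three bounds in i) and ii).
\end{proof}

\subsection{Proofs in Section \ref{sec:theta-fast}}\label{app:theta-fast}

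\begin{proof}[Proof of Theorem \ref{thm:theta}]
The function $M(T_k,\cdot)$ is $\mu$-strongly concave with $l$-Lipschitz gradient, so $\kappa\ge1$ and it has a maximizer $\theta_k^*$. Write $g_k=\partial_TM(T_k,\theta_k^*)$, $a_k=\partial_TM(T_k,\theta_k)$ and $b_k=\partial_\theta M(T_k,\theta_k)$.

\vspace{2pt}
$\bullet$ Bounds on $\Psi$:
Take any $W\in L^2(P)$ and $\theta\in\R^p$, and put $r=\|\theta-\theta_k^*\|$. We have $M(T_k,\theta)\le\Psi(T_k)-\frac\mu2r^2$ and $\|\partial_TM(T_k,\theta)-g_k\|\le lr$. Taylor's inequality in $T$ then gives
\[
M(T_k+W,\theta)-\Psi(T_k)-\langle g_k,W\rangle
\le-\frac\mu2r^2+lr\|W\|+\frac l2\|W\|^2\le\kappa l\|W\|^2 .
\]
At $\theta=\theta_k^*$ the left side is at least $-\frac l2\|W\|^2$. Taking the supremum over $\theta$,
\[
|\Psi(T_k+W)-\Psi(T_k)-\langle g_k,W\rangle|\le\kappa l\|W\|^2 ,
\]
so $\partial\Psi(T_k)=g_k$. Strong concavity also gives $\mu\|\theta_k-\theta_k^*\|^2\le\langle b_k,\theta_k^*-\theta_k\rangle$, whence $\|g_k-a_k\|\le l\|\theta_k-\theta_k^*\|\le\kappa\|b_k\|$.

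\vspace{2pt}
$\bullet$ Lyapunov function:
By coordinate smoothness and integration along a segment, the first-order Taylor remainder of $M$ for an increment $(W,u)$ has absolute value at most
$\frac l2(\|W\|+\|u\|)^2\le\frac{3l}2\|W\|^2+\frac{3l}4\|u\|^2$.
With $V_k:=4\Psi(T_k)-M(T_k,\theta_k)\ge3\Psi^*$ and $(W,u)=(-\eta a_k,\tau b_k)$, we obtain
\begin{align*}
\frac{V_k-V_{k+1}}\eta
&\ge4\langle g_k,a_k\rangle-\Big(1+\big(4\kappa+\tfrac32\big)l\eta\Big)\|a_k\|^2+\frac\tau\eta\Big(1-\frac{3l\tau}4\Big)\|b_k\|^2\\
&\ge2\|g_k\|^2+\tfrac12\|a_k\|^2-2\|g_k-a_k\|^2+\tfrac72\kappa^2\|b_k\|^2\\
&\ge2\|g_k\|^2+\tfrac12\|a_k\|^2+\kappa^2\|b_k\|^2 .
\end{align*}
The sum of the last expression over $k\ge0$ is at most $(V_0-3\Psi^*)/\eta\le8\Delta_0/\eta$. Hence the expression is at most $\varepsilon^2$ for some $k\le8\Delta_0/(\eta\varepsilon^2)$, which gives i) and ii).
\end{proof}

\end{document}
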